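# A Wide Classifier Certifies Its Own Surrogate: Source-Free Unlearning at the Bayes Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Deletion requests often arrive after the training data has been discarded. Basaran et al. (2025) showed that a surrogate dataset can stand in for it, provided the statistical distance between the two is known. They estimate that distance from the trained classifier by a heuristic. We ask how much the classifier can provably say about its surrogate.

For regularized softmax classifiers on wide random ReLU features, we bound the source–surrogate Hessian gap by two quantities measured on the surrogate: a margin error and the gradient norm at the trained weights. The bound holds for every source. For fixed regularization, margin and number of classes, the required width is nearly linear in the input dimension and independent of the sample size. This gives a certified mechanism that needs no distance, and whose surrogate need only cover the source. At greater computational cost, the surrogate can be dropped.

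A matching lower bound identifies what the classifier cannot reveal. For two classes, in the wide, large-sample limit, the optimal Gaussian noise is proportional to the deleted fraction times the Bayes error.

## 1. Introduction

Privacy law lets individuals withdraw their data from a trained model. Certified unlearning meets this demand with a proof: the released model must be statistically indistinguishable from what would have been released after retraining. The usual method takes a Newton step and hides its error with Gaussian noise (Guo et al., 2020; Sekhari et al., 2021). It needs the Hessian of the training loss.

When the source data is gone, Basaran et al. (2025) take the Hessian from a surrogate dataset and scale the noise by the total variation distance to the source. That distance is normally unavailable too. They estimate it by reading the classifier's logits as a density model, following Grathwohl et al. (2020), and note that this is a heuristic.

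The estimate can fail completely. If labels are uniform and independent of inputs, the population-optimal weights are zero for every input distribution. The logits then describe the uniform density, wherever the source lies.

This leaves the following question:

- *From the trained weights and the surrogate alone, when can one prove that the surrogate has the right Hessian?*

**Main Result.** Let $W^*$ be trained on an arbitrary source $\rho$, using $p$ random ReLU features of a $d$-dimensional input. For every surrogate $\nu$, Theorem 4.2 and Proposition 4.4 give

$$
\|H_\rho-H_\nu\|_{\rm op}\le C_0\cdot(\text{margin error on }\nu)+C_1\Big(\|\nabla L_\nu(W^*)\|+\tilde O\big((d/p)^{1/4}\big)\Big)^{\theta}.
$$

The right side involves no source data. The positive constants $C_0,C_1,\theta$ do not depend on $d$, $p$ or the sample size. For two classes, the margin error can be brought down to the Bayes error, and that term is unavoidable.

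**Contributions.**

- We prove a source-free bound on the Hessian gap. It yields a mechanism that is certified for every source and every surrogate, with no stored training statistics (Theorems 4.2 and 4.3).
- After reweighting, the noise has no term proportional to the source–surrogate distance. On separable data we obtain zero-shot certified unlearning whose noise vanishes with the width, even when a constant fraction is deleted (Corollary 4.5).
- We prove an instance-wise lower bound on the noise, proportional to the Bayes error for two classes (Theorem 5.1).
- We show that $\theta$ has the optimal dependence on the weight norm (Proposition 5.2).

## 2. Related Works

***Certified Unlearning.*** Newton methods need the source Hessian (Guo et al., 2020; Sekhari et al., 2021). Recent refinements use the retained set (Heinzler et al., 2026) or a subsample of it (Xie et al., 2026). Huang and Canonne (2023) determine what differential privacy gives without side information.

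***Source-Free Unlearning.*** The methods of Chundawat et al. (2023) and Ahmed et al. (2025) carry no certificate. The certificate of Basaran et al. (2025) is conditional on a known distance. Radić et al. (2026) prove that forget-only unlearning fails when two datasets share a model but not a retrained model. Our lower bound uses that principle. We construct such collisions around every noisy source and show that their size is the right answer.

***Reconstruction from Weights.*** Stationarity has been used to recover individual training points, empirically (Haim et al., 2022) and at infinite width (Loo et al., 2024). Iurada et al. (2025) study the regime $p\gg nd$, where $n$ is the sample size. Tansley et al. (2026) obtain finite-width guarantees from kernel approximation and maximum mean discrepancy. We allow $n$ to be arbitrarily larger than $p$, and recover curvature rather than individual points. We know of no earlier bound of this kind.

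***Borrowed Tools.*** The update is the gradient-corrected step of Shamir et al. (2014), and the reweighting is a form of kernel mean matching (Huang et al., 2006). Privatizing a sensitivity bound goes back to Dwork and Lei (2009). Subconvolutive coefficients are a known way to make a kernel space an algebra (Das and Giannakis, 2023). Our dimension-free polynomial approximation is in the spirit of Shalev-Shwartz et al. (2011).

## 3. Preliminaries and Problem Formulation

**Model.** Inputs lie on the unit sphere $\mathcal X\subset\mathbb R^d$, $d\ge2$, and labels lie in $[K]$, $K\ge2$. A measurable feature map $\phi:\mathcal X\to\mathbb R^p$ with $\|\phi\|\le1$ is fixed. Unmarked norms are Euclidean or Frobenius, and $|\mu|$ is the total variation norm of a signed measure.

For $W\in\mathbb R^{K\times p}$, let $P_W(\cdot|x)=\mathrm{softmax}(W\phi(x))$ and

$$
L_\rho(W)=\mathbb E_\rho[-\ln P_W(y|x)]+\tfrac\lambda2\|W\|^2,\qquad\lambda>0 .
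$$

Put $\psi_W(x,y)=(P_W(\cdot|x)-e_y)\phi(x)^\top$. For $s=\mathrm{softmax}(u)$, put $S(u)=\mathrm{diag}(s)-ss^\top$. The gradient and Hessian are

$$
\nabla L_\rho(W)=\mathbb E_\rho\psi_W+\lambda W,\qquad H_\rho(W)=\mathbb E_\rho[S(W\phi)\otimes\phi\phi^\top]+\lambda I .
$$

We have $\|\psi_W\|\le\sqrt2$ and $0\preceq S\preceq I/2$. Thus $L_\rho$ is $\lambda$-strongly convex and $\beta$-smooth, with $\beta=\lambda+1/2$. Define

$$
R=\max\{1,\sqrt{2\ln K/\lambda}\},\qquad C_0=Ke^{2R}.
$$

Since $L_\rho(0)=\ln K$, every minimizer has norm at most $R$. On that ball, $P_W(y|x)\ge1/C_0$.

**Certified unlearning.** We identify a dataset with its empirical measure and allow any probability measure as a source, including weighted datasets. A request $(a,\rho_u)$ splits the source as $\rho=(1-a)\rho_r+a\rho_u$. Here $a\le q$ for a public budget $q\in(0,1)$. Deleting $m$ of $n$ samples has $a=m/n$.

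Let $W^*$ and $W_r^*$ minimize $L_\rho$ and $L_{\rho_r}$. The retained gradient is known from the request:

$$
g:=\nabla L_{\rho_r}(W^*)=-\frac a{1-a}\nabla L_{\rho_u}(W^*)=a\,(\mathbb E_{\rho_r}-\mathbb E_{\rho_u})\psi_{W^*}.\tag{1}
$$

Hence $\|g\|\le3q$ and $\|W^*-W_r^*\|\le3q/\lambda$.

**Definition 3.1** (Sekhari et al., 2021). A mechanism $\mathcal U$ is $(\varepsilon,\delta)$-*certified* if the following holds for every source, request and measurable set $\mathcal T$. The outputs $Y=\mathcal U(W^*,(a,\rho_u))$ and $Y'=\mathcal U(W_r^*,\emptyset)$ satisfy

$$
\Pr(Y\in\mathcal T)\le e^\varepsilon\Pr(Y'\in\mathcal T)+\delta ,
$$

and likewise with $Y$ and $Y'$ exchanged. Both runs use the same surrogate.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le0.01$.

**This work.** The mechanism is promised nothing about its surrogate. Our baseline noise is

$$
\sigma_0=\frac{6q}{\lambda^2\varepsilon}\sqrt{2\ln(5/\delta)} .
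$$

For fixed $\lambda$, this is the order used by output perturbation, or by the surrogate method at worst-case distance. The possible improvement is governed by the *label ambiguity*

$$
\mathcal E(\rho)=\mathbb E_{x\sim\rho}\min_y\rho(y|x).
$$

For $K=2$ this is the Bayes error. In general it is at most the Bayes error divided by $K-1$.

## 4. Methodology

The mechanism has three steps: select a surrogate, update the model, and calibrate the noise. It relies on one property of the features.

**Assumption 4.1 (Width).** There are known $A\ge1$ and $\eta\ge0$ such that every finite signed measure $\mu$ on $\mathcal X$ satisfies

$$
M(\mu):=\max\Big\{\Big\|\int\phi\phi^\top d\mu\Big\|_{\rm op},\,|\mu(\mathcal X)|\Big\}\ \le\ N(\mu):=A\Big\|\int\phi\,d\mu\Big\|+\eta|\mu| .
$$

This says that first moments of the features control second moments. It does not restrict the data.

**1. Surrogate selection.** Fix a margin $\gamma\in(0,1]$. A *score matrix* is any $V\in\mathbb R^{K\times p}$ with rows of norm at most one, such as a normalized classifier fitted to the surrogate. Let

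$$
B_V=\{(x,y):(V\phi(x))_y<\min_c(V\phi(x))_c+\gamma\}.
$$

These are the examples whose label is scored within $\gamma$ of last place. For $K=2$, $\nu(B_V)$ is the usual margin error, and for larger $K$ it is at most that error. Set

$$
b=\min\Big\{\frac1R,\frac\gamma{\sqrt{2K}}\Big\},\qquad\theta=\frac b{8\ln(5A)},\qquad C_1=24AK^3e^{4R}(10/b)^{3K},
$$

and define the certificate

$$
\Psi_{\nu,V}(W)=C_0\,\nu(B_V)+C_1(\|\nabla L_\nu(W)\|+\eta)^\theta .
$$

Fix a nonempty *pool* of pairs $(\nu,V)$, which may depend on the surrogate dataset. Let $\Gamma(W)$ be the infimum of $\Psi_{\nu,V}(W)$ over the pool. We select a pair that nearly attains it.

**2. Model update.** We minimize $L_\nu$ after correcting its gradient at $W^*$ to equal $g$.

**3. Noise calibration.** The certificate depends on $W^*$, and hence on the forgotten data. We perturb it before using it as a noise level.

> **Algorithm 1. Self-certified unlearning**
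>
> **Input:** weights $W$, a request, and the pool. Let $h=C_1(3q\beta/\lambda)^\theta$.
>
> 1. Compute $g$ from (1), with $g=0$ for an empty request.
> 2. By a fixed rule, choose $(\nu,V)$ in the pool with $\Psi:=\Psi_{\nu,V}(W)\le\Gamma(W)+h$.
> 3. Set $\widehat W=\arg\min_{W'}\{L_\nu(W')+\langle g-\nabla L_\nu(W),W'\rangle\}$.
> 4. Draw a standard Laplace variable $\Lambda$. Set $\widehat\Psi=\min\{1,\ h+[\Psi+\tfrac{4h}\varepsilon(\Lambda+\ln\tfrac2\delta)]_+\}$.
> 5. Return $\widehat W+\sigma Z$, where $\sigma=\sigma_0\widehat\Psi$ and $Z$ is standard Gaussian.

### 4.1. Theoretical Principles

**Theorem 4.2.** *Under Assumption 4.1, for all probability measures $\rho,\nu$, all score matrices $V$, and all $W,W'$ of norm at most $R$,*

$$
\|H_\rho(W')-H_\nu(W')\|_{\rm op}\le C_0\,\nu(B_V)+C_1\big(\|\nabla L_\rho(W)-\nabla L_\nu(W)\|+\eta\big)^\theta.\tag{2}
$$

*In particular, at $W=W^*$ the right side is $\Psi_{\nu,V}(W^*)$.*

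*Proof.* See Appendix A.

Only the surrogate's margin error appears in (2). The gradient reveals feature means of the source weighted by the model's residuals. Naming one wrong label per input undoes that weighting. Where the named label is in fact correct, a remainder is left. This remainder is a positive measure, and its mass can be deduced because the source has total mass one.

**Theorem 4.3.** *Under Assumption 4.1, Algorithm 1 is $(\varepsilon,\delta)$-certified for every pool. It satisfies $\sigma\le\sigma_0$ and*

$$
\|\widehat W-W_r^*\|\le\frac{3q}{\lambda^2}\big(\Gamma(W^*)+2h\big),\qquad
\mathbb E\sigma\le\sigma_0\Big(\Gamma(W^*)+\frac{10h\ln(2/\delta)}\varepsilon\Big).
$$

*Proof.* See Appendix A.1.

Since $h=O(q^\theta)$, the terms involving $h$ are of higher order in $q$. Each logit receives noise of standard deviation at most $\sigma$, whatever the width.

### 4.2. From Theory to Practice

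***Random ReLU features.*** Draw $(\omega_j,\omega_j')\sim\mathcal N(0,I_{d+1})$ independently, and set

$$
\phi_0(x)=p^{-1/2}\big([\langle\omega_j,x\rangle+\omega_j']_+\big)_{j\le p},\qquad\phi=\phi_0/\max\{1,\|\phi_0\|\}.
$$

**Proposition 4.4.** *There are absolute constants $A,C$ such that, if $p\ge Cd\ln p$, then with probability at least $1-p^{-d}$ this map satisfies Assumption 4.1 with $\eta=C(d\ln p/p)^{1/4}$.*

*Moreover, fix a distribution $\bar\rho$ and $\iota>0$. There is $\gamma>0$ such that, for all large $p$ and on the same event, some score matrix has $\bar\rho(B_V)\le\mathcal E(\bar\rho)+\iota$.*

*Proof.* See Appendix B.

***Choosing the pool.*** The pool may consist of the surrogate as given. Larger pools give more.

**Corollary 4.5.** *Let Assumption 4.1 hold.*

*(a) **Reweighting.** Let the source and surrogate be independent i.i.d. samples of sizes $n$ and $n_s$ from $\bar\rho\ll\bar\nu$, with $\chi=\mathbb E_{\bar\nu}(d\bar\rho/d\bar\nu)^2<\infty$. Fix $V$, and let the pool contain all reweightings of the surrogate sample. Then, with $C=C(K,\lambda,A,\gamma)$,*

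$$
\mathbb E\,\Gamma(W^*)\le C_0\,\bar\rho(B_V)+C\big(\eta+\sqrt{\chi/n_s}+n^{-1/2}\big)^\theta .
$$

*(b) **No surrogate.** If the pool contains all pairs, then $\Gamma(W^*)\le C_0\inf_V\rho(B_V)+C_1\eta^\theta$.*

*(c) **Separable data.** Suppose $\rho_r(B_V)=0$ is promised for some unknown $V$. For every $q<1$, there is a mechanism with no surrogate that is certified under this promise and has $\sigma=\sigma_0C_1\eta^\theta$.*

*Proof.* See Appendix B.1.

Part (a) permits a total variation distance close to one. For example, it covers any shift in class proportions that leaves all classes present in the surrogate. If $\bar\rho(B_V)=0$, then $\mathbb E\sigma/\sigma_0\to0$ as the width and sample sizes grow and $q\to0$. Calibration by the exact distance keeps this ratio bounded away from zero.

For the pool in (a), step 2 reduces to convex quadratic programs. Scan upper limits on $\nu(B_V)$ in increments of $h/C_0$, minimize the gradient norm under each, and keep the best certificate. We make no efficiency claim for (b) or (c).

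## 5. Lower Bounds

***Ambiguity is unavoidable.*** Call $\phi$ *nondegenerate* if each $\phi(x)$ has distance at least $1/2$ from the line spanned by some $\phi(x')$. The ReLU map is nondegenerate on the event of Proposition 4.4 (Appendix B).

**Theorem 5.1.** *Let $\phi$ be nondegenerate and fix any surrogate. Suppose a certified mechanism answers an empty request with $W+\sigma Z$. The scale $\sigma\ge0$ may be random and may depend on $W$ and the surrogate, but is independent of the standard Gaussian $Z$.*

*(a) For every source and request, its noise on input $W_r^*$ satisfies*

$$
\mathbb E\sigma\ge c(K,\lambda)\,\frac a{\varepsilon+\delta}\,\mathcal E(\rho_r)\,\|\nabla L_{\rho_u}(W^*)\|^2 ,\qquad c(K,\lambda)>0 .
$$

*(b) Let the source be $n$ i.i.d. samples from $\bar\rho$, where $\mathcal E(\bar\rho)>0$, and let $q=m/n\to0$. Almost surely, for all large $n$, (a) holds for every deletion of at most $m$ samples with $\mathcal E(\bar\rho)/3$ in place of $\mathcal E(\rho_r)$. Some deletion of $m$ samples has $\|\nabla L_{\rho_u}(W^*)\|\ge1/3$.*

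*Proof.* See Appendix C.

The theorem applies even if the surrogate happens to equal the source. Its proof compares the source with weighted datasets, which Definition 3.1 includes.

Now let $n\to\infty$ with $m/n\to0$, and then let the width grow. For $\delta\le\varepsilon$, Theorems 4.3 and 5.1, Proposition 4.4 and Corollary 4.5(b) show that the optimal noise, in the worst case over requests, is

$$
\frac m{n\varepsilon}\big(\mathcal E(\bar\rho)+o(1)\big),
$$

up to constants depending on $K,\lambda$ and a factor $\sqrt{\ln(1/\delta)}$.

***Width is needed.*** Take $\phi(x)=(1,x)/\sqrt2$ and give every example label 1. By symmetry, the sources uniform on $\{\pm e_1\}$ and on $\{\pm e_2\}$ produce the same model. Both have zero ambiguity, but their Hessians differ by a constant.

***The exponent is sharp.*** For fixed $K,\gamma,A$, our exponent $\theta$ has order $1/R$.

**Proposition 5.2.** *Let $K=2$, $\gamma=1/2$, and let $A$ be as in Proposition 4.4. Suppose (2) holds for all maps satisfying Assumption 4.1, with exponent $\theta'$ and with constants independent of $d,p,\eta$. Then $\theta'\le16/R$.*

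*Proof.* See Appendix C.1.

## 6. Conclusion

A wide classifier determines the curvature of its own training loss, up to the ambiguity of its labels. This replaces the distance estimate in surrogate unlearning by a provable certificate, and identifies the noise that remains necessary.

The results assume fixed features and exact minimization, and we report no experiments. The constants grow at least exponentially in $R$ and $K$, so the bounds are not numerically useful at weak regularization. Proposition 5.2 shows that the dependence of the exponent on $R$ is inherent.

## Impact Statement

The method supports deletion without retaining training data. It also shows that wide models reveal aggregate information about that data, which should be weighed before weights are released.

## A. Upper Bound for the Hessian Gap (Proof of Theorem 4.2)

We first show that a measure with small feature mean stays small after multiplication by an analytic function of the scores.

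**Lemma A.1.** *Let Assumption 4.1 hold, and let $f_i=\langle v_i,\phi\rangle$ with $\|v_i\|\le1$ for $i\le J$. Let $F$ be real on real arguments, holomorphic near the box $\{|\Re z_i|\le2,\ |\Im z_i|\le b\}$, and bounded there by $F_0$. Then*

$$
M\big(F(f_1,\dots,f_J)\mu\big)\le(10/b)^JF_0\,N(\mu)^{2\theta}|\mu|^{1-2\theta}.
$$

*Proof.* Both $M$ and $N$ are seminorms, and $M(\mu)\le|\mu|$. Since $\int\phi\,d(f_i\mu)=(\int\phi\phi^\top d\mu)v_i$ and $|f_i|\le1$,

$$
N(f_i\mu)\le A\,N(\mu)+\eta|\mu|\le2A\,N(\mu).
$$

By induction, the Chebyshev recurrence $T_{j+1}(t)=2tT_j(t)-T_{j-1}(t)$ gives $N(T_j(f_i)\mu)\le(5A)^jN(\mu)$.

For a multi-index $j$, put $T_j(f)=\prod_iT_{j_i}(f_i)$, which is bounded by one. Then

$$
M(T_j(f)\mu)\le\min\{(5A)^{|j|}N(\mu),|\mu|\}\le e^{b|j|/4}N(\mu)^{2\theta}|\mu|^{1-2\theta}.
$$

The Bernstein ellipse of parameter $e^{b/2}$ has semiaxes $\cosh(b/2)\le2$ and $\sinh(b/2)\le b$. Apply the Chebyshev coefficient bound (Trefethen, 2013, Theorem 8.1) in each variable. It gives a uniformly convergent expansion $F=\sum_ja_jT_j$ on $[-1,1]^J$, with $|a_j|\le2^JF_0e^{-b|j|/2}$. Sum over $j$ and use $1-e^{-b/4}\ge b/5$. ∎

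**Proof of Theorem 4.2.** Put $G=\|\nabla L_\rho(W)-\nabla L_\nu(W)\|+\eta$. The Hessian gap is at most $1/2$, so we may assume $G<1$.

*Step 1: what the gradient reveals.* Write $\rho_c=\rho(\cdot\times\{c\})$ and $\rho_X=\sum_c\rho_c$, and similarly for $\nu$. Define

$$
\mu_c=P_W(c|\cdot)(\rho_X-\nu_X)-(\rho_c-\nu_c)=\sum_y\big(P_W(c|\cdot)-\mathbf 1_{y=c}\big)(\rho_y-\nu_y).
$$

Then $|\mu_c|\le2$, and $\int\phi\,d\mu_c$ is row $c$ of the gradient difference. Hence $N(\mu_c)\le2AG$.

*Step 2: naming a wrong label.* Fix $\xi\in(0,1)$ and choose $t>0$ with $e^{-\gamma^2/(4t^2)}=\xi$. For a standard Gaussian $Z\in\mathbb R^K$, let

$$
\pi_c(u)=\Pr\big(c=\arg\min_i(u_i+tZ_i)\big).
$$

These functions are nonnegative and sum to one. If $(x,y)\notin B_V$, selecting $y$ requires a fixed $\mathcal N(0,2t^2)$ variable to reach $\gamma$. Thus $\pi_y(V\phi(x))\le\xi$.

Each $\pi_c$ is the Gaussian convolution of an indicator. It is therefore entire, with $|\pi_c(u+iv)|\le e^{\|v\|^2/(2t^2)}$. This is at most $1/\xi$ when $\|v\|_\infty\le b$.

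*Step 3: undoing the residual weights.* Let $w_c(x)=\pi_c(V\phi(x))/P_W(c|x)$, and define the positive measures

$$
\rho^\circ=\sum_cw_c\rho_c,\qquad\nu^\circ=\sum_cw_c\nu_c .
$$

Because $\sum_cw_cP_W(c|\cdot)=1$,

$$
\rho_X-\nu_X=\sum_cw_c\mu_c+\rho^\circ-\nu^\circ.\tag{3}
$$

Step 2 gives $|\nu^\circ|\le C_0(\nu(B_V)+\xi)$.

*Step 4: bounding the signed terms.* Use Lemma A.1 with the $3K$ coordinates of $(V\phi,\,W\phi/R,\,W'\phi/R)$. On its box, the logits have real parts bounded by $2R$ and imaginary parts bounded by one. For such logits $u$,

$$
\Re\sum_ie^{u_i}\ge\tfrac12\sum_ie^{\Re u_i}.
$$

So softmax is holomorphic, its entries have modulus at most two, and $|S_{ij}(u)|\le6$. The reciprocal of its $c$-th entry is $\sum_ie^{u_i-u_c}$, which has modulus at most $Ke^{4R}$. The lemma yields

$$
M(w_c\mu_c),\ \ M\big(S_{ij}(W'\phi)w_c\mu_c\big)\ \le\ E:=\frac{C_1}{2K^2}\cdot\frac{G^{2\theta}}\xi .
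$$

*Step 5: positivity.* The left side of (3) has total mass zero. Since $\rho^\circ$ is positive, $|\rho^\circ|\le|\nu^\circ|+KE$.

Integrate $S(W'\phi)\otimes\phi\phi^\top$ against (3). Each signed term gives a $K\times K$ block matrix of operator norm at most $KE$. The two positive measures give positive semidefinite matrices, whose difference has norm at most $\frac12\max\{|\rho^\circ|,|\nu^\circ|\}$. Therefore

$$
\|H_\rho(W')-H_\nu(W')\|_{\rm op}\le(K^2+K/2)E+\tfrac12C_0(\nu(B_V)+\xi).
$$

Take $\xi=G^\theta$, or let $\xi\to0$ if $G=0$. This proves (2). ∎

### A.1. Proof of Theorem 4.3

For every pair $(\nu,V)$, smoothness and subadditivity of $t\mapsto t^\theta$ give

$$
|\Psi_{\nu,V}(W^*)-\Psi_{\nu,V}(W_r^*)|\le h .
$$

The same bound holds for $\Gamma$. Thus the values $\Psi$ selected in the two runs of Definition 3.1 differ by at most $2h$. By the Laplace density ratio, the two laws of $\widehat\Psi$ agree within a factor $e^{\varepsilon/2}$ on every event.

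The empty-request run has $\widehat W=W_r^*$. In the other run, the objective in step 3 has gradient

$$
\int_0^1(H_\nu-H_{\rho_r})\big(W^*+t(W_r^*-W^*)\big)\,dt\;(W_r^*-W^*)
$$

at $W_r^*$. Apply Theorem 4.2 to $\rho_r$ with $W=W_r^*$. It bounds the Hessian gap along this segment by $\Psi_{\nu,V}(W_r^*)\le\Psi+h$. Strong convexity gives

$$
u:=\frac{\lambda^2}{3q}\|\widehat W-W_r^*\|\le\min\{1,\Psi+h\}.
$$

Hence $\Pr(\widehat\Psi<u)\le\Pr(\Lambda<-\ln(2/\delta))=\delta/4$ in this run. In the empty-request run, the same event has probability at most $e^{\varepsilon/2}\delta/4\le\delta/2$.

Isotropic Gaussians with means at distance $\Delta$ are $(\varepsilon',\delta')$-indistinguishable when $\varepsilon'<1$ and their common standard deviation is at least $\Delta\sqrt{2\ln(1.25/\delta')}/\varepsilon'$ (Dwork and Roth, 2014, Theorem A.1). For each value $\widehat\Psi\ge u$, the two conditional outputs are therefore $(\varepsilon/2,\delta/4)$-indistinguishable. Integrating over $\widehat\Psi$ and then changing its law proves both inequalities of Definition 3.1.

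The bound on $\widehat W$ follows from $\Psi\le\Gamma(W^*)+h$. The bound on $\mathbb E\sigma$ follows from step 4 and $\mathbb E|\Lambda|=1$. ∎

## B. Random Features (Proof of Proposition 4.4)

**Lemma B.1.** *Let $k(t)=\sum_{j\ge0}c_jt^j$, where $\sum_jc_j\le1$ and $c_j\asymp(1+j)^{-s}$ for some $s>1$. If*

$$
\sup_{x,x'}|\langle\phi(x),\phi(x')\rangle-k(\langle x,x'\rangle)|\le\zeta,\tag{4}
$$

*then Assumption 4.1 holds with $A=A(k)$ and $\eta=2A\sqrt\zeta$.*

*Proof.* In each product $c_ic_{j-i}$, one index is at least $j/2$. Hence some $A\ge1$ satisfies $\sum_ic_ic_{j-i}\le A^2c_j$ for all $j$, and also $A^2c_0\ge1$. For every $j$,

$$
\iint\langle x,x'\rangle^jd\mu\,d\mu=\Big\|\int x^{\otimes j}d\mu\Big\|^2\ge0 .
$$

So both $\iint k^2\,d\mu\,d\mu$ and $\mu(\mathcal X)^2$ are at most

$$
A^2\iint k\,d\mu\,d\mu\le A^2\Big\|\int\phi\,d\mu\Big\|^2+A^2\zeta|\mu|^2 .
$$

Finally, $\|\int\phi\phi^\top d\mu\|^2=\iint\langle\phi(x),\phi(x')\rangle^2d\mu\,d\mu\le\iint k^2d\mu\,d\mu+2\zeta|\mu|^2$. Take square roots. ∎

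**Proof of Proposition 4.4.** By Cho and Saul (2009), $\mathbb E\langle\phi_0(x),\phi_0(x')\rangle=k(\langle x,x'\rangle)$, where

$$
k(t)=k_1\Big(\frac{1+t}2\Big),\qquad k_1(u)=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}\pi .
$$

The Taylor coefficients of $k_1$ are nonnegative, and infinitely many are positive. Hence every coefficient $c_j$ of $k$ is positive, and $\sum_jc_j=k(1)=1$. Also,

$$
k''(t)=\frac1{2\pi\sqrt{(1-t)(3+t)}}.
$$

The factor $(3+t)^{-1/2}$ is analytic on $|t|<3$. By Darboux's theorem, the coefficients of $k''$ are asymptotic to $(4\pi)^{-1}(\pi j)^{-1/2}$. Thus $c_j\asymp(1+j)^{-5/2}$.

For fixed $x,x'$, the inner product $\langle\phi_0(x),\phi_0(x')\rangle$ averages independent variables of bounded subexponential norm. By Bernstein's inequality, it deviates from its mean by $t\le1$ with probability at most $2e^{-cpt^2}$.

Except with probability $e^{-p/2}$, the Gaussian weight matrix has operator norm at most $3\sqrt p$. Then $\phi_0$ is $3$-Lipschitz and bounded by $3\sqrt2$. The kernel $k$ is also Lipschitz. Take a union bound over pairs in a $1/p$-net of size at most $(3p)^d$. This gives (4) for $\phi_0$ with $\zeta=O(\sqrt{d\ln p/p})$ and the stated probability. Normalization at most doubles $\zeta$, and Lemma B.1 applies.

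We may take $C$ large enough that $\zeta\le0.1$. Since $k(1)=1$ and $k(-1)=1/\pi$, choosing $x'=-x$ also proves nondegeneracy.

For the last claim, let $c(x)$ be a least likely label under $\bar\rho(\cdot|x)$. By the theorems of Lusin and Tietze, there are continuous functions $s_y$ that equal $\mathbf 1_{y\ne c(x)}$ on a set of inputs of probability at least $1-\iota$.

The functions $k(\langle x,\cdot\rangle)$ span a dense subspace of $C(\mathcal X)$. Indeed, a measure annihilating them has $\iint k\,d\mu\,d\mu=0$, so all its moments vanish. Approximate each $s_y$ within $1/8$ by a finite sum $\sum_i\alpha_{yi}k(\langle x_i,\cdot\rangle)$.

Put $Q=\max\{1,\max_y\sum_i|\alpha_{yi}|\}$, and give $V$ the rows $Q^{-1}\sum_i\alpha_{yi}\phi(x_i)$. Once $\zeta\le1/(8Q)$, we have $|Q(V\phi)_y-s_y|\le1/4$. With $\gamma=1/(2Q)$, only the label $c(x)$ belongs to $B_V$ on the chosen set of inputs. ∎

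### B.1. Proof of Corollary 4.5

(a) Let $r_i$ be the density ratio at the $i$-th surrogate point, and let $\bar r$ be the average of the $r_i$. Give $\nu$ weights proportional to $r_i$, or uniform weights if $\bar r=0$.

For a fixed vector-valued $f$ with $\|f\|\le1$, the mean $\mathbb E_\nu f$ is within $|1-\bar r|$ of $n_s^{-1}\sum_ir_if_i$. Two variance bounds give

$$
\mathbb E\|\mathbb E_\nu f-\mathbb E_{\bar\rho}f\|\le2\sqrt{\chi/n_s}.
$$

Apply this to $\mathbf 1_{B_V}$ and, conditionally on the source, to $\psi_{W^*}/\sqrt2$.

If $\bar W$ minimizes $L_{\bar\rho}$, then

$$
\|\nabla L_{\bar\rho}(W^*)\|\le\beta\|W^*-\bar W\|\le(\beta/\lambda)\|\nabla L_\rho(\bar W)\| .
$$

The right side has expectation at most $(\beta/\lambda)\sqrt{2/n}$. Substitute these bounds into $\Psi_{\nu,V}(W^*)$ and use Jensen's inequality.

(b) The pool contains $(\rho,V)$, and $\nabla L_\rho(W^*)=0$.

(c) Choose any pair with $\nu(B_V)=0$ and $\nabla L_\nu(W^*)=g$. One exists, because $\nu=\rho_r$ qualifies. Theorem 4.2 bounds its Hessian gap from $\rho_r$ by $C_1\eta^\theta$. As in Appendix A.1, step 3 has error at most $3qC_1\eta^\theta/\lambda^2$. Add Gaussian noise of the stated fixed scale in both runs. ∎

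## C. Lower Bounds (Proof of Theorem 5.1)

Call a measure $\tau$ with $0\le\tau\le\rho_r$ *silent* if $\int\psi_{W^*}d\tau=0$. Such a part of the source can be exchanged without moving the trained model.

**Lemma C.1.** *If there is a silent measure of mass $\kappa$, then Theorem 5.1(a) holds with $\kappa$ in place of $\mathcal E(\rho_r)$.*

*Proof.* Assume $\kappa>0$ and $g\ne0$, since otherwise there is nothing to prove. Put $D(x)=P_{W_r^*}(\cdot|x)-P_{W^*}(\cdot|x)$.

The coordinates of $(W^*-W_r^*)\phi(x)$ are log-probability differences plus a common constant. The logarithm is $C_0$-Lipschitz on $[1/C_0,1]$, so their range is at most $2C_0\|D(x)\|$. Cocoercivity of $\nabla L_{\rho_r}$ and (1) give

$$
\|g\|^2/\beta\le\langle g,W^*-W_r^*\rangle\le4aC_0\sup_x\|D(x)\| .
$$

Choose $x$ with $\|D(x)\|\ge\|g\|^2/(5aC_0\beta)$, and choose $x'$ by nondegeneracy. For $z\in\{x,x'\}$, define

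$$
\rho_r^z=\rho_r-\tau+\kappa\,\delta_z\otimes P_{W^*}(\cdot|z).
$$

Labels drawn from the model contribute zero to $\mathbb E\psi_{W^*}$. Thus each source $(1-a)\rho_r^z+a\rho_u$ has minimizer $W^*$ and admits the same request.

At $W_r^*$, the gradients of $L_{\rho_r^x}$ and $L_{\rho_r^{x'}}$ differ by

$$
\kappa\big(D(x)\phi(x)^\top-D(x')\phi(x')^\top\big).
$$

By nondegeneracy, this has norm at least $\kappa\|D(x)\|/2$. By smoothness, one of the two losses has a minimizer $\widetilde W$ with

$$
\Delta:=\|\widetilde W-W_r^*\|\ge\frac{\kappa\|D(x)\|}{4\beta}\ge\frac{\kappa a\|\nabla L_{\rho_u}(W^*)\|^2}{20C_0\beta^2}.
$$

Let $\mathcal T=\{Y:\langle Y-W_r^*,\widetilde W-W_r^*\rangle\ge\Delta^2\}$. The empty-request output at $\widetilde W$ lies in $\mathcal T$ with probability at least $1/2$. The unlearned output has the same law for the original and the modified source. Applying the certificate twice gives

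$$
\mathbb E\,\Phi(-\Delta/\sigma)\ge\tfrac12e^{-2\varepsilon}-2\delta\ge\max\{0.04,\ \tfrac12-\varepsilon-2\delta\}.
$$

Here $\Phi$ is the standard normal distribution function, and $\sigma$ is the scale on input $W_r^*$.

Since $\Phi(-t)\le1/t$, the first bound gives $\mathbb E\sigma\ge0.04\Delta$. This suffices when $\varepsilon+2\delta\ge1/6$.

Otherwise, use $\frac12-\Phi(-t)\ge\frac13\min\{t,1\}$. The second bound gives $\mathbb E\min\{\Delta/\sigma,1\}\le3(\varepsilon+2\delta)$. By Markov's inequality, $\sigma\ge\Delta/(6(\varepsilon+2\delta))$ with probability at least $1/2$. ∎

**Proof of Theorem 5.1.** (a) The measure

$$
\tau(dx,y)=\min_c\rho_r(c|x)\;P_{W^*}(y|x)\;(\rho_r)_X(dx)
$$

is dominated by $\rho_r$, is silent, and has mass $\mathcal E(\rho_r)$. Apply Lemma C.1.

(b) Let $\bar W$ minimize $L_{\bar\rho}$, and put $\mu(dx)=\min_c\bar\rho(c|x)\,\bar\rho_X(dx)$. Let $t\in[0,1]$ be the density of $\mu(dx)P_{\bar W}(y|x)$ with respect to $\bar\rho$. Regard $\psi=\psi_{W^*}$ as a vector, and set

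$$
e=\mathbb E_{\rho_r}[t\psi],\qquad\Sigma=\mathbb E_{\rho_r}[t\psi\psi^\top].
$$

Strong convexity and the strong law give $W^*\to\bar W$ almost surely. The integrands are bounded and Lipschitz in the weights, and $m/n\to0$. Hence, uniformly over deletions,

$$
\mathbb E_{\rho_r}t\to\mathcal E(\bar\rho),\qquad e\to0,\qquad\Sigma\to\int S(\bar W\phi)\otimes\phi\phi^\top d\mu .
$$

The last limit is positive definite on $\mathbf 1^\perp\otimes\mathrm{range}(\int\phi\phi^\top d\mu)$. Almost surely, this subspace contains every sampled $\psi$ with $t>0$. Inverting on it gives $v=\Sigma^{-1}e\to0$.

For large $n$, the measure $\tau=\frac12t(1-\langle v,\psi\rangle)\rho_r$ lies between $0$ and $\rho_r$. It is silent because $e-\Sigma v=0$, and its mass tends to $\mathcal E(\bar\rho)/2$. Apply Lemma C.1.

Finally, take a point $f$ in the support of the image of $\mu$ under $\phi$. Nondegeneracy gives $\|f\|\ge1/2$. Two labels at feature vector $f$ have gradients $\sqrt2\|f\|$ apart, so one of these gradients has norm at least $\sqrt2/4>1/3$. Every neighborhood of $f$ eventually contains the features of $m$ samples with that label. Delete such samples from a small enough neighborhood. ∎

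### C.1. Proof of Proposition 5.2

Let $c_j$ be the ReLU coefficients of Appendix B. Then $c_0>1/4$ and $c_1=1/3$. Take $\phi(x)=(\sqrt{c_j}\,x^{\otimes j})_{j\le J}$. By Lemma B.1, it satisfies Assumption 4.1 with the same $A$, and $\eta\to0$ as $J\to\infty$.

Give all examples label 1. The constant scores $(\sqrt{c_0},0)$ then have zero margin error. Take $W=W'$ of norm $R$ with logits $(rx_1,0)$, where $r=R/\sqrt3$. Write $\ell(u)=1/(1+e^{-u})$, so that $P_W(1|x)=\ell(rx_1)$.

Let $t$ have the arcsine law on $[-1,1]$, and let $z$ be independent and uniform on the unit sphere of $\mathbb R^{d-1}$. For an integer $D\ge1$, let $\omega$ be the law of $x=(t/2,\sqrt{1-t^2/4}\,z)$ weighted by $T_D(t)$. Define

$$
m_D=\mathbb E[(1+e^{rt/2})T_D(t)],\qquad\mu=(1+e^{rx_1})\omega-m_D\delta_{e_2}.
$$

Then $\mu(\mathcal X)=0$ and $|\mu|\le2(1+e^r)$. Hence $\mu/(1+e^r)=\rho_X-\nu_X$ for two probability measures. Up to a factor two, $m_D$ is a Chebyshev coefficient of an entire function. It therefore decays faster than every exponential.

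The residual is $1-P_W(1|x)=1/(1+e^{rx_1})$. So the gradient gap is at most $\sqrt2(\|\int\phi\,d\omega\|+|m_D|)$. As $d\to\infty$, independent copies satisfy $\langle z,z'\rangle\to0$ in probability. Since $T_D$ is orthogonal to polynomials of lower degree,

$$
\Big\|\int\phi\,d\omega\Big\|^2\le\iint k\,d\omega\,d\omega\ \longrightarrow\ \sum_{j\ge D}c_j\big(\mathbb E[(t/2)^jT_D(t)]\big)^2\le4^{-D}.
$$

For each $D$, taking $d$ and $J$ large thus makes the gradient gap plus $\eta$ at most $O(2^{-D})$.

The diagonal entry of the Hessian gap for class 1 and the constant feature is

$$
\frac{c_0}{1+e^r}\Big(\mathbb E[\ell(rt/2)T_D(t)]-\frac{m_D}4\Big).
$$

A function whose Chebyshev coefficients are $O(e^{-sD})$ extends analytically to the open Bernstein ellipse with minor semiaxis $\sinh s$ (Trefethen, 2013, Theorem 8.3). But $\ell(rt/2)$ has a pole at $t=2\pi i/r$. Its coefficients are therefore not $O(e^{-2\pi D/r})$.

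Inequality (2) with exponent $\theta'$ would make them $O(2^{-\theta'D})$. Hence $\theta'\le2\pi/(r\ln2)<16/R$. ∎
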